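# An upper bound theorem for Pareto sets of discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

### Neighbour Search for all faces, with positive initial distribution and any number of objectives

**Abstract** Neighbour Search (NS) constructs the Pareto vertices and edges of a finite Markov Decision Process (MDP) with $N$ discounted objectives and a strictly positive initial distribution. We show that, in this setting, the number $\nu$ of Pareto vertices controls the entire Pareto set, whatever $N$ may be. If each state has at most $q$ actions, there are at most $\sum_{i<\nu}\binom{\sigma(i)}{k}$ Pareto faces of dimension $k$, where $\sigma$ is the digit sum in base $q$. No general position is assumed. For every $q$ and $\nu$, some MDP, with suitably many objectives, attains the bound for all $k$ at once. In particular, there are at most $\nu^{\log_q(2^q-1)}$ Pareto faces, each of dimension at most $(q-1)\log_q\nu$. We then extend NS to list all Pareto faces in polynomial memory. For fixed $q$, its expected time is polynomial in $\nu$ and the input length, with the optimal exponent of $\nu$. Apart from Bellman equations, it then solves only linear programs whose number of variables is polylogarithmic in $\nu$.

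**Keywords** Multi-objective optimization · Markov Decision Process (MDP) · Dynamic Programming · Face numbers · Output-sensitive algorithms

## 1 Introduction

A policy for running a system over time is usually judged by several costs, and no policy minimises all of them. The problem

$$V_1(\pi),\dots,V_N(\pi)\to\min_\pi \tag{1}$$

is therefore answered by its Pareto set. For a finite discounted MDP the attainable cost vectors form a polytope, and the Pareto set is a union of its faces. The vertices are attained by deterministic policies. The higher faces tell the Decision Maker which of these policies can be mixed without loss of efficiency.

Dorini et al. [2007] proposed to explore the Pareto set along its edges. Dorini and Savić [2009] developed this idea into Neighbour Search, for initial distributions that are positive in every state. At a vertex with $K$ neighbours, they charge Edges Exploration with $K$ linear programs in $N$ variables, and Neighbour Detection with at most one Bellman equation. The output is the graph of Pareto vertices and edges, which is kept in memory.

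Li et al. [2025] also recover the higher faces, by local convex hull computations. They rely on neighbouring policies differing in one state, which holds for almost all data. Luo and Pappas [2026] treat average costs. For general weighted-sum problems, Bökler and Mutzel [2015] obtain output-polynomial time when $N$ is fixed. A polytope with $\nu$ vertices in $\mathbb R^N$ can have on the order of $\nu^{\lfloor N/2\rfloor}$ faces [McMullen, 1970]. To our knowledge, no bound polynomial in $\nu$ and uniform in $N$ was known for the Pareto set of an MDP, even with two actions per state.

This paper keeps the hypotheses of Dorini and Savić and strengthens their result in four ways. Let $q$ bound the number of actions per state.

1. We determine the exact maximum number of Pareto faces of each dimension, given $q$ and $\nu$ (Theorem 1). For $q=2$ there are at most $\nu^{\log_2 3}$ faces in all.
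2. We construct every Pareto face. For fixed $q$, the time is polynomial in the input length and the number of *vertices* alone, with the optimal exponent of $\nu$ (Theorem 2).
3. Edges Exploration uses linear programs in $O(\Delta^2\log\Delta)$ variables in place of $N$. Here $\Delta\le(q-1)\log_q\nu$ is the largest dimension of a Pareto face.
4. The memory and the expected delay between outputs are polynomial in the input length, for every $q$.

If each Pareto face is the injective image of a product of simplices, the upper bound of Theorem 1 is a classical inequality for products of complete graphs. See Harper [1964], Lindsey [1964] and Hart [1976] for edges, and Clements and Lindström [1969] for the compression theorem behind the general case. Our induction follows that tradition. The new point is that the same numbers survive arbitrary degeneracy, where a vertex stands for many policies and an edge may change the action in every state. Perturbing the data does not prove this, because it changes $\nu$. The closest geometric results we know are those of Fukuda et al. [1991], who bound the faces of a hyperplane arrangement by its cells, and of Blind and Blind [1990], who show that a $k$-polytope without triangles has at least $2^k$ vertices.

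The algorithm also uses known techniques. These are reverse search [Avis and Fukuda, 1996], applied to Minkowski sums by Fukuda [2004]; alternating output [Nakano and Uno, 2004]; backtracking over faces [Fukuda et al., 1997]; and iterative reweighting [Clarkson, 1995], analysed by sample compression [Floyd and Warmuth, 1995]. Proposition 4 is close to a lemma of Eppstein and Löffler [2013] on polyhedra whose bounded faces have small dimension. Any linear programming solver can be inserted, including the strongly polynomial one announced in arXiv:2612.15390, on which we do not rely.

Section 2 treats a class of convex polytopes, and section 3 applies the results to MDPs. Section 4 concludes, and the proofs are in the Appendix.

### 1.1 Notation and basic definitions

Let $D\subset\mathbb R^N$ be a polytope, $N\ge2$. Faces are non-empty, and $D$ counts as one. We write $F^w$ for the face minimising $\langle w,\cdot\rangle$, and $K(s)$ for the cone generated by $D-s$ at a vertex $s$. The faces of $D$ containing $s$ correspond to the faces of $K(s)$. For $G\subseteq\{1,\dots,N\}$, the vector $z_G$ consists of the coordinates of $z$ in $G$. Vector inequalities are componentwise.

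**Definition 1** A point $p\in D$ is *Pareto* if no other $z\in D$ satisfies $z\le p$. A face is Pareto if all its points are. We denote by $f_k$ the number of Pareto $k$-faces, and put $\nu=f_0$ and $f=\sum_kf_k$. The largest dimension of a Pareto face is $\Delta$.

It is standard that the Pareto faces are the faces $F^w$ with $w>0$.

**Definition 2** For an integer $q\ge2$, let $\sigma(i)$ be the sum of the digits of $i$ in base $q$, and put

$$\Phi_k(\nu)=\sum_{i=0}^{\nu-1}\binom{\sigma(i)}{k},\qquad \gamma=\log_q(2^q-1).$$

Time is counted in arithmetic operations on numbers of polynomial length. $\mathrm{LP}(k,l)$ is the cost of finding an optimal vertex of a linear program with at most $k$ variables and $l+O(k)$ constraints.

## 2 Pareto sets of labelled convex polytopes

### 2.1 The problem

We first isolate the properties of an MDP that the arguments need. Consider $m$ *labels*, partitioned into *groups* $A(x)$, $x\in X$, each with at most $q$ labels. Suppose that at every vertex $s$ of $D$ we have vectors $r_b(s)$, one for each label $b$, which generate $K(s)$. We call them the *generators* at $s$. For a face $F$ containing $s$, put

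$$A(F)=\{b\mid r_b(s)\in\operatorname{span}(F-s)\}.$$

In particular, $A(s)=\{b\mid r_b(s)=0\}$.

**Definition 3** The polytope $D$ is *$q$-labelled* if the following hold.

- (L1) $A(F)$ does not depend on the choice of the vertex $s$ of $F$.
- (L2) For each vertex $s$, the set $A(s)$ meets every group.
- (L3) For distinct vertices $s,t$, the set $A(s)\cap A(t)$ misses some group.

For the rest of section 2, $D$ is $q$-labelled. The problem is to count and to list its Pareto faces.

**Proposition 1** If $b\notin A(s)$, at most one neighbour $t$ of the vertex $s$ has $b\in A(t)$.

### 2.2 The number of faces

A single vertex may have many neighbours. However, the vertices can be ordered so that few neighbours come earlier.

**Proposition 2** Any set $U$ of $u\ge1$ vertices of $D$ has an ordering with the following property. If $h(s)$ is the number of neighbours of $s$ in $U$ that precede $s$, then for every non-decreasing function $\psi$,

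$$\sum_{s\in U}\psi(h(s))\le\sum_{i=0}^{u-1}\psi(\sigma(i)).$$

**Corollary 1** At most $\Phi_k(u)$ faces of dimension $k$ have all their vertices in $U$. In particular $f_k\le\Phi_k(\nu)$, and

$$f_1\le\tfrac{q-1}{2}\,\nu\log_q\nu,\qquad f\le\nu^{\gamma},\qquad \Delta\le(q-1)\log_q\nu. \tag{2}$$

### 2.3 The algorithm

The search is guided by one weight vector, fixed in advance.

**Definition 4** A vector $\omega>0$ is *generic* if it is not orthogonal to any non-zero subspace of the form $\{z\in L\mid z_G=0\}$. Here $L$ is spanned by some of the generators at one vertex, and $G\subseteq\{1,\dots,N\}$.

A set $I\subseteq\{1,\dots,N\}$ is an *anchor* of a vertex $s$ if $s\in F^{\omega+\lambda}$ for some $\lambda\ge0$ supported on $I$.

Fix a generic $\omega$. It is orthogonal to no non-zero generator, so every face has a unique *lowest* vertex, which minimises $\langle\omega,\cdot\rangle$. Each edge at $s$ is *ascending* or *descending*, according to the change in $\langle\omega,\cdot\rangle$. The lowest vertex of $D$ is the *root*. It is Pareto and has the anchor $\emptyset$.

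For $d\in K(s)$, let $F(d)$ be the smallest face containing $s+\varepsilon d$ for small $\varepsilon>0$. We use three subroutines.

- **test**$(d)$ is run at a Pareto vertex $s$ with a known anchor of size at most $\Delta$. It decides whether $F(d)$ is Pareto. If so, it returns $A(F(d))$, the dimension of $F(d)$, and a common anchor of its vertices, of size at most $\Delta$. It is described in section 2.4.
- **edges** performs Edges Exploration. It calls **test**$(r_b(s))$ for each non-zero generator and keeps the faces of dimension one. These edges are ordered by their least label outside $A(s)$. The first descending one is the *parent edge* of $s$.
- **detect** performs Neighbour Detection. Given a Pareto edge at $s$, it returns the other end and the generators there. It is supplied in section 3.2.

**Algorithm 1** faces$(C,d,E)$

**Input:** A Pareto vertex $s$, a vector $d\in K(s)$, the set $C=A(F(d))$, and a set $E$ of excluded labels, passed by value.

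**Step 1** Output $C$.

**Step 2** For each $b\notin C\cup E$ in increasing order, put $d'=d+r_b(s)$ and run **test**$(d')$. IF $F(d')$ is Pareto, has lowest vertex $s$, and $A(F(d'))\cap E=\emptyset$, THEN call faces$(A(F(d')),d',E)$. In either case, add $b$ to $E$ afterwards.

The condition on the lowest vertex means that $\langle\omega,r_c(s)\rangle\ge0$ for all $c\in A(F(d'))$.

**Algorithm 2** Neighbour Search for all Pareto faces

**Step 0** Let $s$ be the root, at depth $0$, and run **edges**.

**Step 1** IF the depth of $s$ is even THEN call faces$(A(s),0,\emptyset)$.

**Step 2** IF every ascending Pareto edge at $s$ has been examined THEN go to Step 3. ELSE take the next one, $F$, **detect** its other end $t$, and run **edges** at $t$ with the anchor found for $F$. IF $F$ is the parent edge of $t$ THEN set $s:=t$, one level deeper, and go to Step 1. ELSE repeat Step 2.

**Step 3** IF the depth of $s$ is odd THEN call faces$(A(s),0,\emptyset)$.

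**Step 4** IF $s$ is the root THEN terminate. ELSE **detect** the other end of its parent edge $F$, move there, one level up, and run **edges** with the anchor found for $F$. Regard the ascending edges up to and including $F$ as examined, and go to Step 2.

Only the parity of the depth is stored. If only the graph is wanted, each call of faces is replaced by the output of $s$ and its ascending Pareto edges.

**Proposition 3** Algorithm 2 outputs $A(F)$ exactly once for each Pareto face $F$. It makes at most $2f_1$ calls of **detect** and $(2f_1+1+f)m$ calls of **test**. The term $f$ is absent if only the graph is wanted. Between consecutive outputs, and after the last, it makes $O(m)$ calls of **detect** and $O(m^2)$ calls of **test**.

### 2.4 Edges Exploration

Fix a Pareto vertex $s$, an anchor $I_0$, and $d\in K(s)$, and write $r_b=r_b(s)$. For a set $G$ of objectives, consider the dual pair of programs

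$$\min\{\langle\omega,z\rangle\mid z\in K(s),\ z_G\le d_G\}, \tag{$P_G$}$$

$$\max\{-\langle\lambda,d\rangle\mid\lambda\ge0,\ \operatorname{supp}\lambda\subseteq G,\ \langle\omega+\lambda,r_b\rangle\ge0\ \text{ for all } b\}. \tag{$D_G$}$$

The second has $|G|$ variables. The next result shows that at most $\Delta$ objectives matter in either.

**Proposition 4** Suppose $G$ contains an anchor of $s$. Then $(D_G)$ has an optimal vertex. Let $\lambda$ be one, $I$ its support, and $L$ the span of the generators orthogonal to $\omega+\lambda$.

a. The map $z\mapsto z_I$ is a bijection from $L$ to $\mathbb R^I$, and $|I|\le\Delta$.

b. $(P_G)$ has a unique optimum $z(G)$, namely the vector of $L$ with $z_I=d_I$. Moreover $z(G')=z(G)$ whenever $I\subseteq G'\subseteq G$.

c. $F(d)$ is Pareto if and only if $z(\{1,\dots,N\})=d$.

The relevant objectives are found by reweighting. Since $\Delta$ is unknown, we keep a guess $\ell$. Below, $C_0$ is a sufficiently large absolute constant.

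**Algorithm 3** test$(d)$

**Step 0** Set $\ell:=1$.

**Step 1** Give every objective the weight $1$, and set $\tau:=0$.

**Step 2** Draw $\rho=\lceil C_0\ell^2\ln(2\ell)\rceil$ objectives independently, in proportion to their weights. Let $G$ consist of these and $I_0$. Solve $(D_G)$, obtaining $\lambda$ and $I$. IF $|I|>\ell$ THEN double $\ell$ and go to Step 1.

**Step 3** Compute $z(G)$ and the set $H=\{i\mid z(G)_i>d_i\}$. IF $H=\emptyset$ THEN go to Step 5.

**Step 4** IF $H$ carries at most $1/(3\ell)$ of the total weight THEN double the weights in $H$ and increase $\tau$ by one. IF $\tau>3\ell\ln N$ THEN double $\ell$ and go to Step 1. ELSE go to Step 2.

**Step 5** IF $z(G)\ne d$ THEN return "not Pareto". ELSE put $B:=\{b\mid\langle\omega+\lambda,r_b\rangle=0\}$.

**Step 6** Maximise $\sum_{b\in B}\langle y,(r_b)_I\rangle$ over $y\in[-1,1]^I$, subject to $\langle y,d_I\rangle=0$ and $\langle y,(r_b)_I\rangle\ge0$ for $b\in B$. IF the optimum is positive THEN keep in $B$ only the labels with $\langle y,(r_b)_I\rangle=0$, and repeat Step 6.

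**Output:** $B$, the rank of $\{(r_b)_I\mid b\in B\}$, and the anchor $I$.

**Proposition 5** Algorithm 3 is always correct. Put $\delta=\Delta+2$. Once the products $\langle\omega,r_b\rangle$ are known, its expected time is

$$T=O\Big(\delta\log N\,\big[\,\mathrm{LP}\big(O(\delta^2\log\delta),\,m\big)+(m+N)\,\delta^2\log\delta\,\big]\Big). \tag{3}$$

When $N$ is small, one may instead solve $(D_G)$ once with $G=\{1,\dots,N\}$ and proceed to Step 5. This gives a deterministic algorithm.

## 3 Pareto sets of multi-objective Markov Decision Processes

### 3.1 The problem

An MDP has a finite set $X$ of $n$ states, action sets $A(x)$, transition probabilities $p(y|x,a)$, costs $g(x,a)\in\mathbb R^N$, a discount factor $\beta\in(0,1)$ and an initial distribution $\mu$. Let $m$ be the number of state-action pairs. As in Dorini and Savić [2009], **we assume $\mu(x)>0$ for all $x$.** The occupation measure and the performance of a policy $\pi$ are

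$$\eta^\pi(x,a)=\sum_{t\ge0}\beta^t\,\mathbb P^\pi_\mu(x_t=x,a_t=a),\qquad V(\pi)=\sum_{x,a}\eta^\pi(x,a)\,g(x,a).$$

The set $D$ of all performances is the convex hull of the performances of stationary deterministic policies [Puterman, 1994, section 6.9].

### 3.2 Edges Exploration and Neighbour Detection for MDPs

The labels are the state-action pairs, grouped by state. For a vertex $s$, take a stationary deterministic policy $\varphi$ with $V(\varphi)=s$. Let $J:X\to\mathbb R^N$ be its cost-to-go, and put

$$r_{(x,a)}(s)=g(x,a)+\beta\sum_yp(y|x,a)J(y)-J(x). \tag{4}$$

These are the differences of Q-functions used by Dorini and Savić. The first part of the next statement recasts their Propositions 6–8.

**Proposition 6** Suppose $|A(x)|\le q$ for all $x$.

a. The vectors (4) do not depend on $\varphi$, and they make $D$ a $q$-labelled polytope. Each face $F$ is the performance set of the submodel with action set $A(F)$.

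b. For rational data, $\omega=(1,\xi,\dots,\xi^{N-1})$ is generic for an integer $\xi$ of polynomial length, computable from the input length.

Thus section 2.4 provides Edges Exploration. For Neighbour Detection we use the Direct Neighbour Search of Dorini and Savić. Given an edge $F$ at $s$ with direction $r_b(s)$, solve the Bellman equation on $A(F)$ with scalar cost $-\langle r_b(s),g\rangle$. An optimal policy attains the other end of $F$, and (4) gives the generators there. The cost is at most

$$T_B=\mathrm{LP}(n,m)+O(n^3+Nnm).$$

The root is found at the same cost, using $\langle\omega,g\rangle$.

### 3.3 The number of Pareto faces

**Theorem 1** Let $q\ge2$. Consider an MDP with $\mu>0$, at most $q$ actions per state, any number of objectives, and $\nu$ Pareto vertices. Then

$$f_k\le\sum_{i=0}^{\nu-1}\binom{\sigma(i)}{k}\qquad\text{for every }k\ge0,$$

and the inequalities (2) hold.

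Conversely, for every $q\ge2$, $\nu\ge1$ and $\beta$, some such MDP attains equality for all $k$ simultaneously. For $\nu=q^n$, $n\ge1$, it has $n$ states and $2nq$ objectives, and all of (2) are equalities.

The theorem shows, for instance, that the number $K$ in the cost of the original NS is at most $(q-1)\log_q\nu$ on average. Corollary 1 also applies to the whole of $D$. With absorbing states, $D$ can be any Minkowski sum of polytopes with at most $q$ vertices each.

**Example 1** The hypothesis $\mu>0$ cannot be dropped. Take states $1,\dots,N$ and a cost-free absorbing state, and start in state $1$. In state $i$ one may pay $\beta^{1-i}$ times the $i$-th unit vector and be absorbed. If $i<N$, one may instead pass to $i+1$ at no cost. Here $q=2$, but $D$ is a simplex with $N$ vertices and $2^N-1$ faces, all Pareto.

### 3.4 The algorithm

**Theorem 2** Consider an MDP with rational data, $\mu>0$, at most $q$ actions per state, and any number of objectives. Algorithm 2, with the subroutines above, lists every Pareto face exactly once, together with its submodel. Let $T$ be as in (3), where $\delta\le(q-1)\log_q\nu+2$.

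a. The Pareto graph is constructed in expected time $O\big((1+q\nu\log_q\nu)(T_B+mT)\big)$.

b. All Pareto faces are constructed in additional expected time $O(f\,mT)$, which is $O(\nu^\gamma mT)$.

c. The memory is polynomial in the input length, and the expected delay is $O(mT_B+m^2T)$.

For fixed $q$, no algorithm can list all Pareto faces in time $\nu^{\gamma'}$ times a polynomial in the input length, with $\gamma'<\gamma$.

## 4 Summary and Conclusions

For a discounted MDP with positive initial distribution, the number of Pareto vertices and the number of actions per state determine the largest possible number of Pareto faces of each dimension. With bounded action sets, the whole Pareto set is only polynomially larger than the list of its vertices. Neighbour Search can construct it within the corresponding time, in polynomial memory.

The results have limits. The exponent $\gamma$ grows like $q/\log_2q$, so the bound in terms of $\nu$ is polynomial only for bounded $q$. Sharpness is proved with $N$ free, and smaller bounds may hold for a prescribed $N$. The saving in memory costs up to $2f_1+1$ Bellman equations, where the original NS needs at most $\nu$. Finally, Algorithm 3 solves more linear programs than the original Edges Exploration, so it is useful only when $N$ is large compared with $\Delta^2$.

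## A Proofs

Identify the strings in $\{0,\dots,q-1\}^l$ with the integers they represent in base $q$. The *rank* of a string is its digit sum. A *down-set* is a set of strings closed under decreasing a digit.

**Theorem 3** [Clements and Lindström, 1969] In a down-set, replace the strings of each rank by equally many numerically smallest strings of that rank. The result is a down-set.

We need the following known type of consequence, and include its proof.

**Lemma 1** Let $u_1\ge\dots\ge u_q\ge0$ be integers with sum $u$, and let $\psi$ be non-decreasing. Then

$$\sum_{j=1}^q\sum_{i<u_j}\psi(\sigma(i)+j-1)\le\sum_{i<u}\psi(\sigma(i)).$$

*Proof.* Write each $i<u_j$ with a fixed large number of digits, and prefix the digit $j-1$. These strings form a down-set $S$ of size $u$, and the left side is the sum of $\psi(\text{rank})$ over $S$. By Theorem 3 we may assume that $S$ is *compressed*, that is, it contains an initial segment of each rank.

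Suppose $S\ne\{0,\dots,u-1\}$. Let $a$ be its largest member and $a'<a$ its smallest non-member. We claim that $\sigma(a')>\sigma(a)$.

Otherwise, decrease the digits of $a$, least significant first, until the rank is $\sigma(a')$. This gives $a''\in S$. Consider the first position where $a$ and $a'$ differ. If $a'$ has only zeros after it, then $a''=a'$. If not, $a''$ agrees with $a'$ before that position and exceeds it there. In both cases compression gives $a'\in S$, a contradiction.

Replacing $a$ by $a'$ gives a compressed down-set and does not decrease the sum. Repetition ends at $\{0,\dots,u-1\}$. ∎

**Proof (Proposition 1)** If $b\in A(t)$, then $b\in A([s,t])$. By (L1), the non-zero vector $r_b(s)$ lies on the line spanned by $t-s$. It belongs to the pointed cone $K(s)$, so it is a positive multiple of $t-s$. Distinct edges at $s$ have distinct directions. ∎

**Proof (Proposition 2)** We use induction on $u$, the case $u=1$ being trivial. For $u\ge2$, (L3) gives a group $A(x)$ none of whose labels is common to all $A(s)$, $s\in U$.

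Choose $b_1\in A(x)$ belonging to $A(s)$ for the largest number of $s\in U$, and let $U_1$ be the set of these vertices. Choose $b_2$ and $U_2$ in the same way among the remaining labels of $A(x)$ and the remaining vertices, and so on. Add empty sets if the group has fewer than $q$ labels. By (L2), the sets $U_1,\dots,U_q$ partition $U$. Their sizes satisfy $u>u_1\ge\dots\ge u_q$.

Order each non-empty $U_j$ by induction, with counts $h_j$, and concatenate $U_1,\dots,U_q$. Let $s\in U_j$ and $i<j$. Then $b_i\notin A(s)$, whereas $b_i\in A(t)$ for every $t\in U_i$. By Proposition 1, $s$ has at most one neighbour in $U_i$. Hence

$$h(s)\le h_j(s)+j-1.$$

Apply the induction hypothesis to $U_j$ with the function $\psi(\cdot+j-1)$. Sum over $j$ and use Lemma 1. ∎

**Proof (Corollary 1)** Order $U$ as in Proposition 2. Assign to a $k$-face with vertices in $U$ its last vertex $s$ and $k$ linearly independent edges of the face at $s$. These data determine the affine hull of the face, and hence the face. All $k$ edges lead to earlier vertices of $U$. The number of such faces is therefore at most $\sum_s\binom{h(s)}k\le\Phi_k(u)$. Taking for $U$ the Pareto vertices gives $f_k\le\Phi_k(\nu)$.

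Put $Z(u)=\sum_k\Phi_k(u)=\sum_{i<u}2^{\sigma(i)}$. We show by induction that $\Phi_1(u)\le\frac{q-1}2u\log_qu$ and $Z(u)\le u^\gamma$. Both hold for $u\le1$, with $0\log0=0$. For $u\ge2$, let $u_j$ count the integers $i<u$ with last digit $j-1$. Then $u>u_1\ge\dots\ge u_q$, and

$$\Phi_1(u)=\sum_j\big(\Phi_1(u_j)+(j-1)u_j\big),\qquad Z(u)=\sum_j2^{j-1}Z(u_j).$$

With $p_j=u_j/u$, it suffices to prove

$$\sum_j(j-1)p_j+\tfrac{q-1}2\sum_jp_j\log_qp_j\le0,\qquad \sum_j2^{j-1}p_j^\gamma\le1.$$

Both left sides are convex in $p$. The non-increasing probability vectors form a simplex whose vertices are the uniform distributions on $\{1,\dots,i\}$, $i\le q$. At these vertices the inequalities read

$$i-1\le(q-1)\log_qi,\qquad 2^i-1\le i^\gamma.$$

As functions of $\theta=\ln i$, both $e^\theta-1$ and $\ln(2^{e^\theta}-1)$ are convex and vanish at $0$. For the second, the derivative is $y/(1-e^{-y})$ with $y=e^\theta\ln2$, which is increasing. Each therefore lies below its chord on $[0,\ln q]$, which is the required inequality.

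Finally, a Pareto $\Delta$-face with $u\le\nu$ vertices has at least $u\Delta/2$ edges and at most $\Phi_1(u)$. Hence $\Delta\le(q-1)\log_qu\le(q-1)\log_q\nu$. ∎

**Proof (Proposition 3)** First, every Pareto vertex $s$ other than the root has a descending Pareto edge. Take $w>0$ with $s\in F^w$, and put $w_\theta=(1-\theta)w+\theta\omega$. Let $\theta\in[0,1]$ be maximal with $s\in F^{w_\theta}$, so that $\theta<1$. There are finitely many vertices, so some vertex $t$ ties with $s$ at $\theta$ and is better just beyond $\theta$. By linearity, $t$ is lower than $s$. Thus $s$ is not the lowest vertex of the Pareto face $F^{w_\theta}$, and has a descending edge in it.

The parent edges therefore form a spanning tree of the Pareto graph, which Algorithm 2 traverses depth first. Each Pareto edge is examined once, from its lower end, and there are $\nu-1\le f_1$ returns. This gives at most $2f_1$ calls of **detect** and $2f_1+1$ calls of **edges**.

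Next, call a Pareto face *admissible* if its lowest vertex is $s$. A subface of an admissible face that contains $s$ is admissible. We claim that faces$(C,d,E)$ outputs, once each, the admissible $F$ with $C\subseteq A(F)$ and $A(F)\cap E=\emptyset$. We use downward induction on $|C|$.

The face $F(d)$ is output in Step 1. For any other such $F$, let $b$ be the least label of $A(F)\setminus C$. The face $F(d+r_b)$ is the smallest whose label set contains $C\cup\{b\}$. It lies in $F$, so branch $b$ is entered and outputs $F$. Earlier branches require a label outside $A(F)$, and later branches exclude $b$. This proves the claim.

Thus each Pareto face is output once, at its lowest vertex. Each call of Algorithm 1 makes at most $m$ tests, and the recursion has at most $\Delta+1\le m+1$ levels.

For the delay, a move of $s$ that is not accompanied by a call of faces ends at odd depth. The next move is then accompanied by a call, in Step 1 or Step 3. At most $m$ edges are examined between moves. ∎

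**Proof (Proposition 4)** The program $(P_G)$ is feasible at $d$, and $(D_G)$ is feasible because $G$ contains an anchor. So both have optima. The dual polyhedron is pointed, and thus has an optimal vertex.

*Part a.* The vector $w=\omega+\lambda$ is positive and $s\in F^w$. Hence $F^w$ is a Pareto face with direction space $L$, and $\dim L\le\Delta$.

If the projection of $L$ to $\mathbb R^I$ were not onto, some $\zeta\ne0$ supported on $I$ would be orthogonal to $L$. Then $\lambda\pm\varepsilon\zeta$ would be feasible for small $\varepsilon$, and $\lambda$ would not be a vertex. If $z\in L$ and $z_I=0$, then $\langle\omega,z\rangle=\langle w,z\rangle=0$. Genericity forces this subspace to be zero. So the projection is a bijection, and $|I|=\dim L$.

*Part b.* By complementary slackness, every optimum of $(P_G)$ lies in $L$ and satisfies $z_I=d_I$. It is unique by part a. For $I\subseteq G'\subseteq G$, the same pair is feasible for $(P_{G'})$ and $(D_{G'})$, with equal values. It is therefore optimal, and uniqueness follows in the same way.

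*Part c.* Let $G=\{1,\dots,N\}$. If $z(G)\ne d$, then $s+\varepsilon z(G)$ lies in $D$ and dominates $s+\varepsilon d$ for small $\varepsilon$. If $z(G)=d$, then $\langle w,d\rangle=0$, so $F(d)$ lies in the Pareto face $F^w$. ∎

**Proof (Proposition 5)** *Correctness.* If $H=\emptyset$, then $z(G)$ satisfies all $N$ constraints and equals $z(\{1,\dots,N\})$. Step 5 is therefore correct by Proposition 4c. If $z(G)=d$, then $F(d)\subseteq F^{\omega+\lambda}$, so $I$ is an anchor of all vertices of $F(d)$.

In Step 6, the set $B$ is always the label set of a face containing $F(d)$, and the coordinates in $I$ represent its cone faithfully. The optimum is zero exactly when $d$ lies in the relative interior of this cone, that is, when $B=A(F(d))$. Otherwise the dimension drops. So Step 6 runs at most $\Delta+1$ times.

*The guess $\ell$.* Let $I^*$ be the set given by Proposition 4 for all $N$ objectives. Whenever $H\ne\emptyset$, it meets $I^*$. Otherwise $z(G)$ would be feasible for $(P_{I^*})$, with value at most that of the full problem. Uniqueness would then give $z(G)=z(\{1,\dots,N\})$, and so $H=\emptyset$.

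If $\ell\ge\Delta$, then after $\tau\ge1$ reweightings some member of $I^*$ has weight at least $2^{\tau/\ell}$. The total weight is at most $Ne^{\tau/(3\ell)}$. Since $\ln2-\frac13>\frac13$, we get $\tau\le3\ell\ln N$. Also $|I|\le\Delta$. Hence $\ell$ is doubled only when $\ell<\Delta$, and $\ell\le2\delta$ throughout.

*The number of rounds.* Call a round *wasted* if $|I|\le\ell$ and $H$ carries more than $1/(3\ell)$ of the weight. In a wasted round, $z(G)=z(I_0\cup R)$ for a set $R$ drawn at no more than $\ell$ positions of the sample, by Proposition 4b. All other draws miss $H$.

For a fixed set of positions, $z(I_0\cup R)$ and the objectives it violates are determined by the draws at those positions. A union bound shows that a round is wasted with probability at most

$$(\rho+1)^\ell\exp\big(-(\rho-\ell)/(3\ell)\big)\le\tfrac12,$$

provided $C_0$ is large. Every other round ends the loop, increases $\tau$, or doubles $\ell$. The expected number of rounds is therefore $O(\delta\log N)$.

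A round solves one program in $O(\delta^2\log\delta)$ variables. Sampling costs $O(N\delta^2\log\delta)$. To compute $z(G)$, we select generators in $L$ whose projections form a basis of $\mathbb R^I$, express $d_I$ in this basis, and expand. This costs $O((m+N)\delta^2)$, and (3) follows. ∎

**Proof (Proposition 6)** *Part a.* Telescoping gives, for every policy $\pi$,

$$V(\pi)=s+\sum_b\eta^\pi(b)\,r_b(s). \tag{5}$$

For $b=(x,a)$, let $\varphi^b$ be $\varphi$ with its action at $x$ changed to $a$. The vectors (4) vanish on the actions of $\varphi$. Hence $V(\varphi^b)=s+\eta\,r_b(s)$, where $\eta=\eta^{\varphi^b}(b)\ge\mu(x)>0$. Together with (5), this shows that the vectors (4) generate $K(s)$.

Let $F=F^w$ contain $s$, where $w$ may have any signs. Then $\langle w,r_b(s)\rangle\ge0$, with equality exactly when $b\in A(F)$. By (5), $V(\pi)\in F$ if and only if $\eta^\pi$ is supported on $A(F)$. Each $b\in A(F)$ is used by $\varphi^b$, whose performance lies in $F$. Thus $A(F)$ is the set of pairs used by policies with performance in $F$. This proves (L1) and the statement on submodels.

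The set $A(s)$ contains the actions of $\varphi$, which gives (L2). If $A(s)\cap A(t)$ met every group, one policy would have performance both $s$ and $t$. This gives (L3).

Any other stationary deterministic policy attaining $s$ uses only pairs of $A(s)$, because $\mu>0$. So $J$ satisfies its evaluation equations, and (4) is unchanged.

*Part b.* By Cramer's rule, the generators have length bounded by a fixed polynomial in the input length. Each non-zero subspace in Definition 4 therefore contains a non-zero integer vector $z$ whose length is bounded by another such polynomial. If $\xi>1+\max_i|z_i|$, then $\sum_iz_i\xi^{i-1}\ne0$. ∎

**Proof (Theorem 1)** The upper bounds follow from Proposition 6a and Corollary 1.

For the converse, write $\nu-1$ in base $q$ as $c_1\dots c_n$, most significant digit first. Take $n$ absorbing states, each with actions $0,\dots,q-1$, and a uniform $\mu$. A deterministic policy is then a string of $n$ digits.

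Let $\Omega$ be the open cone of scalar costs $\chi\in\mathbb R^{nq}$ that satisfy, for every $x$ and every $a>c_x$,

$$\chi(x,a)-\chi(x,0)+\sum_{y<x}\big(\chi(y,c_y)-\chi(y,0)\big)>0. \tag{6}$$

For a string $\varphi\le\nu-1$, let $\chi^\varphi(x,a)$ be $1$ if $a>\varphi(x)$ and $0$ otherwise. Then $\chi^\varphi\in\Omega$. Indeed, all the differences in (6) are non-negative. Either $a>\varphi(x)$, or $\varphi(x)>c_x$, in which case $\varphi(y)<c_y$ for some $y<x$. So one difference equals $1$.

In particular, $\Omega$ is non-empty. Take as objectives $g_1,\dots,g_N$ a finite set of integer generators of its closure. Their strictly positive combinations are exactly $\Omega$. They span $\mathbb R^{nq}$, so $D$ is affinely isomorphic to the product of $n$ simplices. Its faces are the *boxes* $\prod_xS_x$, where $\emptyset\ne S_x\subseteq\{0,\dots,q-1\}$. The Pareto faces are the boxes of optimal actions for costs in $\Omega$.

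No string $\varphi>\nu-1$ is optimal for a cost in $\Omega$. At the first position $x$ where $\varphi$ differs from $c_1\dots c_n$, we have $\varphi(x)>c_x$. Optimality would make every difference in (6) non-positive for $a=\varphi(x)$.

If $\varphi\le\nu-1$, the optimal box for $\chi^\varphi$ is $\prod_x\{0,\dots,\varphi(x)\}$. This box and its subfaces are Pareto. Hence a box is Pareto exactly when its largest string is at most $\nu-1$. There are $\binom{\sigma(\varphi)}k$ boxes of dimension $k$ with largest string $\varphi$, so $f_k=\Phi_k(\nu)$.

For $\nu=q^n$ there are no conditions (6), and the $2nq$ signed unit vectors serve as objectives. Then $\Delta=n(q-1)$, $f_1=\nu\Delta/2$ and $f=(2^q-1)^n$. ∎

**Proof (Theorem 2)** Correctness follows from Propositions 3, 5 and 6. A call of **detect** costs $T_B$, which also covers the products $\langle\omega,r_b\rangle$. A call of **test** has expected cost $T$. Inserting (2) into Proposition 3 gives parts a and b, and the delay in part c.

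The algorithm stores the data of two vertices and a recursion of at most $\Delta+1$ levels. Only index sets and the optimal policy found by **detect** are used to build the data of the next vertex, and each $d$ is a sum of at most $\Delta+1$ generators. So the numbers keep polynomial length throughout the search.

For the last assertion, the MDPs of Theorem 1 with $\nu=q^n$ and $\beta=\frac12$ have input length polynomial in $n$, and have $\nu^\gamma$ Pareto faces. ∎
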